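# The k-Median Problem on High-Dimensional Manhattan Meshes

Claude

*Autonomous unpublished manuscript*

We study the exact $k$-median problem, for fixed $k\ge2$, on a $d$-dimensional mesh with side $N$ and $V=N^d$ vertices, under the $L_1$ metric. Enumeration examines about $V^k$ solutions. For uniform meshes with arbitrary nonnegative weights, we give a Monte Carlo algorithm with running time $d^{O(d)}N^{(k-1)d+O(\sqrt d\log^2d)}$. This is $V^{k-1+o(1)}$ when $d\to\infty$ and $d=N^{o(1)}$, so an entire median is removed from the search. We also prove conditional lower bounds. Assume that satisfiability of CNF formulas of unbounded width cannot be decided exponentially faster than by exhaustive search, even with randomization. Then no algorithm achieves $V^{k-1-\epsilon}$ on uniform meshes, or $V^{k-\epsilon}$ on nonuniform meshes, in all large dimensions. This holds even if we allow a factor $2^{d^{O(1)}}$ and a factor polynomial in the input length.

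**Keywords:** k-median; mesh; multiplicative weights; conditional lower bounds

## 1. INTRODUCTION

An instance of the *$k$-median* problem consists of a network in which some vertices request service. We must open $k$ facilities, the *medians*, so that the total weighted distance from the requests to their nearest facilities is as small as possible. When the network is a mesh, the problem models the placement of servers in a parallel machine. It is also the $L_1$ clustering problem for data with $d$ attributes, each taking $N$ values.

The problem is NP-hard in the plane when $k$ is part of the input [13], and on the hypercube already for $k=2$ [5]. Fast exact algorithms are known in very low dimension. The line was treated by Hassin and Tamir [8]. Lau et al. [11] introduced the two-median problem on planar meshes. Golin and Zhang [7] solved it on an $N\times N$ mesh in $O(N^3\log N)$ time, and in $O(N^3)$ time if the mesh is uniform. For uniform meshes with suitable random weights they obtained $O(N^2\log N)$ time with high probability. Their worst-case saving over the $N^4$ possible pairs comes from a balance condition that essentially determines one of the four unknown coordinates.

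For general $k$ and $d$, the benchmark is an exponent of about $kd$. On a mesh this follows by enumeration, and for Euclidean $k$-means it is due to Inaba et al. [9]. Fomin et al. [6] discuss the dependence on $k$ and $d$ under various norms. Cohen-Addad et al. [4] gave an algorithm with exponent $O(\sqrt k)$ in the Euclidean plane with prescribed candidate centers, and a conditional lower bound with exponent $\Omega(k)$ in dimension four. Recently, Bai et al. [3] gave a conditional lower bound with exponent $\Omega(kd)$ for Euclidean $k$-means. These bounds do not determine the constant in front of $kd$.

The results of [7] suggest two questions. How many of the $kd$ coordinates really have to be searched? Does uniform spacing help substantially in the worst case? We answer both asymptotically in $d$, with conditional lower bounds.

- On a uniform mesh, $d-O(\sqrt d\log^2d)$ coordinates can be saved, for every fixed $k\ge2$ and all weights (Theorem 1). The algorithm is randomized. It enumerates only the positions of the medians relative to each other. We know of no earlier algorithm for general $k$ that saves a constant fraction of the $kd$ coordinates.
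- A further saving of $\epsilon d$ coordinates on uniform meshes, or any saving of $\epsilon d$ coordinates on nonuniform meshes, would give exponentially faster algorithms for CNF satisfiability, provided the overhead in $d$ is at most $2^{d^{O(1)}}$ (Theorem 2).

Theorem 1 improves on enumeration only when $d$ is large in terms of $k$, and gives nothing new in the plane. Theorem 2 uses meshes with $d=(\log\log V)^{O(1)}$, so it makes no claim about any single fixed dimension. A subexponential algorithm for satisfiability of *bounded* width has been announced (see [3, Section 1.2]). For this reason we do not use the Exponential Time Hypothesis or its strong form, and we state Theorem 2 as a reduction from formulas of unbounded width.

The algorithm treats the unknown common translation of the medians as something to be learned. It keeps a fractional estimate of the translation and assigns the requests according to that estimate. Either the costs of this assignment show how to improve the estimate, or some wrongly assigned request does. In the second case, optimality forces a typical such request to be wrong by a large margin. A single request then corrects a fraction of roughly $1/\sqrt d$ of the error, and it can be guessed with about $\log d$ bits.

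The updates are of the multiplicative kind used in online learning [1, 12]. Guessing the correct treatment of a small sample is familiar from approximation schemes for dense problems [2]. In the lower bound, dividing the variables among the facilities follows Pătraşcu and Williams [14]. We also use Schuler's width reduction [16] and a batch code [10] built from lines in a finite space (cf. [15]).

Section 2 collects basic inequalities. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Section 5 supplies the range queries that the algorithm uses.

### 1.1. The Parameters

A *mesh* of dimension $d$ and side $N$ is a product of $d$ sets, each containing $N$ real numbers. We assume $d,N\ge2$ and write $V=N^d$. The mesh is *uniform* if it is $[N]^d$, where $[N]=\{1,\dots,N\}$, up to translation and scaling. Each vertex $u$ has a weight $w(u)\ge0$. The vertices of positive weight are the *requests*, and they are given as a list.

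The number $k\ge2$ is fixed. Constants hidden in asymptotic notation may depend on $k$, but not on $d$ or $N$. The algorithm runs on a real RAM that can draw uniform random numbers.

### 1.2. Problem Definitions

We write $\|\cdot\|$ for the $L_1$ norm and $x_+$ for $\max(x,0)$. The *cost* of medians $x^1,\dots,x^k$ is
$$\sum_uw(u)\min_j\|u-x^j\|.$$
The problem is to find $k$ vertices of minimum cost. We denote this cost by OPT. Medians may coincide, which does not affect the optimum.

## 2. PRELIMINARIES

### 2.1. The One-Median Problem

The following standard fact holds because the cost of a single median is a sum over the coordinates. Its planar case is Lemma 1 of [7].

**Lemma 1.** *A point is an optimal one-median of a weighted set iff each of its coordinates is a weighted median of the corresponding coordinates of the set. If the set is nonempty, each such coordinate can be chosen from those that occur in the set.*

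### 2.2. Shapes and Cuts

Until the end of Section 3 the mesh is $[N]^d$. Fix an optimal solution and write it as
$$\sigma^*+t^1,\ \dots,\ \sigma^*+t^k,\qquad t^1=0,\quad\sigma^*\in[N]^d.$$
We call $(t^1,\dots,t^k)$ its *shape*. There are fewer than $(2N)^{(k-1)d}$ possible shapes. The algorithm tries all of them, so in the analysis we assume that it has the right one.

A *cut* is a pair $e=(i,z)$ of integers with $1\le i\le d$ and $-N\le z\le2N$. Let $E$ be the set of cuts. For $x\in\{-N,\dots,2N+1\}^d$, define $\chi(x)\in\{0,1\}^E$ by setting $\chi(x)_{(i,z)}=1$ iff $x_i>z$. The map $\chi$ preserves distances. Put $y^*=\chi(\sigma^*)$, and define
$$D_j(u,y)=\|\chi(u-t^j)-y\|\qquad\text{for }y\in[0,1]^E.$$
Thus $D_j(u,\chi(\sigma))$ is the distance from $u$ to $\sigma+t^j$. The function $D_j(u,\cdot)$ is affine, and the coefficient of $y_e$ is $1-2\chi(u-t^j)_e$.

For an ordered pair $(j,j')$, which will be clear from the context, let
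$$\ell_u(y)=D_j(u,y)-D_{j'}(u,y).$$
For $e=(i,z)$, set $b_e=1$ if $t^j_i\ge t^{j'}_i$, and $b_e=0$ otherwise.

**Property 1.** *For every $u$ there is a set $S_u\subseteq E$ such that*
$$\ell_u(y)=\mathrm{const}-2\sum_{e\in S_u}|y_e-b_e|.$$

**Proof.** The coefficient of $y_e$ in $\ell_u$ is $2\chi(u-t^{j'})_e-2\chi(u-t^j)_e$. It lies in $\{0,2\}$ if $b_e=1$, and in $\{0,-2\}$ if $b_e=0$. ∎

The vector $b$ does not depend on $u$. So moving toward $b$ favors median $j'$ over median $j$ for all requests simultaneously.

### 2.3. Regret and Prices

An *assignment* $A$ maps the requests to $\{1,\dots,k\}$. For $y^1,\dots,y^k\in[0,1]^E$, let
$$cost_A(y^1,\dots,y^k)=\sum_uw(u)\,D_{A(u)}(u,y^{A(u)}).$$
Denote the minimum of this affine function by $val(A)$, and the coefficient of $y^j_e$ by $a^j_e$. The *prices* of the two values of a cut are
$$c_e(1)=\sum_j(a^j_e)_+,\qquad c_e(0)=\sum_j(-a^j_e)_+.$$
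The *regret* of $A$ is $R=cost_A(y^*,\dots,y^*)-\mathrm{OPT}$. The algorithm can compute the prices, but it does not know the regret.

**Lemma 2.** *The value $val(A)$ is attained by optimal one-medians of the $k$ classes of $A$. Moreover,*
$$\mathrm{OPT}\le val(A)\le\mathrm{OPT}+R\qquad\text{and}\qquad\sum_ec_e(y^*_e)\le R.$$

**Proof.** Let $x^j$ be a vertex that is an optimal one-median of class $j$. By Lemma 1, on every cut at least half of the weight of the class lies on the same side as $x^j$. Hence $y^j=\chi(x^j-t^j)$ minimizes every term $a^j_ey^j_e$. The resulting value is at least the cost of $x^1,\dots,x^k$, so it is at least OPT. The other inequalities follow from
$$\mathrm{OPT}+R=cost_A(y^*,\dots,y^*)=val(A)+\sum_ec_e(y^*_e).\qquad∎$$

The next lemma says that a cheap perturbation of the optimum cannot make reassignment very profitable. The two medians may be moved independently, so the perturbation need not preserve the shape.

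**Lemma 3.** *Let $j\ne j'$ and $\delta,y,y'\in[0,1]^E$. Suppose that $|y_e-y^*_e|\le\delta_e$ and $|y'_e-y^*_e|\le\delta_e$ for all $e$. Then*
$$\sum_{u:A(u)=j}w(u)\big(D_j(u,y)-D_{j'}(u,y')\big)_+\le R+\sum_e\delta_e\,c_e(1-y^*_e).\tag{1}$$

**Proof.** Put $y^j=y$ and $y^{j'}=y'$, and leave the other arguments of $cost_A$ at $y^*$. By the definition of the prices, $cost_A$ is now at most OPT plus the right side of (1). Reassigning from $j$ to $j'$ every request that benefits lowers this value by the left side. By Lemma 2, applied to the new assignment, the result is still at least OPT. ∎

For $x\in[N]$, let $g_i(x)$ be the total price of placing coordinate $i$ at $x$:
$$g_i(x)=\sum_{z<x}c_{(i,z)}(1)+\sum_{z\ge x}c_{(i,z)}(0).$$
Up to an additive constant, $g_i(x)$ equals $\sum_uw(u)|u_i-t_i^{A(u)}-x|$. Thus $g_i$ is convex and nonnegative, and Lemma 2 gives $g_i(\sigma^*_i)\le R$.

## 3. THE ALGORITHM FOR UNIFORM MESHES

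A *run* of the algorithm is a sequence of random steps, grouped into phases. A run is abandoned whenever an instruction cannot be carried out. We first describe the steps and identify the right choice in each situation. We then bound the probability that all choices are right.

### 3.1. Phases and Updates

A phase has a radius $\rho$, which is a power of two. It starts from an integer point $x$ with $\|x-\sigma^*\|\le\rho$. In the first phase, $x$ is any vertex and $dN\le\rho<2dN$. We use the quantities
$$\Gamma=\frac{\rho}{256\lceil\sqrt d\,\rceil},\qquad L=\frac{\Gamma}{72k^2},\qquad\eta=\frac1{80k^2},\qquad B=\frac{2d\rho}{L}.$$
Here $B=O(d^{3/2})$ is an integer that does not depend on $\rho$.

The phase maintains an *estimate* $F\in[0,1]^E$. Along each axis, $F_{(i,z)}$ is nonincreasing in $z$, and at most $2d\rho$ entries of $F$ are fractional. Initially $F=\chi(x)$, except that on the cuts with $x_i-\rho\le z<x_i+\rho$ we replace $0$ by $1/(2d)$ and $1$ by $1-1/(2d)$.

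For the analysis, define the errors and the potential by
$$\varepsilon_e=|F_e-y^*_e|,\qquad\Psi=-\sum_e\ln(1-\varepsilon_e)\ge0.$$
The vectors $\chi(x)$ and $y^*$ differ on at most $\rho$ cuts, and all of these were made fractional. So at the start of the phase,
$$\Psi\le\rho\,(\ln(2d)+2).\tag{2}$$

Every step begins in the same way. We round each entry of $F$ to the nearest multiple of $1/B$, with ties rounded up, and call the result $\bar F$. We let $A(u)$ be the least $j$ that minimizes $D_j(u,\bar F)$. We compute the prices of $A$, and we record $val(A)$ together with the one-medians that attain it. If $R=0$, these medians are optimal by Lemma 2. Hence we assume $R>0$ below. Note that
$$\|F-\bar F\|\le\frac{2d\rho}{2B}=\frac L2.\tag{3}$$

The step then chooses uniformly among three types: *closing*, *price*, and *request*.

A closing step rounds $F$ to a $0/1$ vector, again with ties rounded up. By monotonicity this vector is $\chi(x')$ for some $x'$. A new phase starts from $x'$ with radius $\rho/2$. This is correct if $\|F-y^*\|\le\rho/4$, because rounding at most doubles each error. If $\rho=1$, we instead record the assignment of $F=\chi(x')$ and stop. In the correct case we then have $x'=\sigma^*$, so this assignment has regret zero.

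The other two types *update* $F$ with penalties $\pi_e(0),\pi_e(1)\in[0,1]$. For each $e$, divide $F_e$ by $1+\pi_e(1)$, divide $1-F_e$ by $1+\pi_e(0)$, and rescale the two numbers to have sum one. The first of them is the new $F_e$. Finally, sort the entries on each axis into nonincreasing order.

**Lemma 4.** *An update increases $\Psi$ by at most*
$$\sum_e\varepsilon_e\,\frac{\pi_e(y^*_e)-\pi_e(1-y^*_e)}{1+\pi_e(1-y^*_e)}.$$

**Proof.** Let $\kappa_e=(1+\pi_e(y^*_e))/(1+\pi_e(1-y^*_e))$. Before sorting, the update divides $1-\varepsilon_e$ by $1+\varepsilon_e(\kappa_e-1)$. So the term of $e$ grows by at most $\varepsilon_e(\kappa_e-1)$. Since $y^*$ is nonincreasing along each axis, exchanging two entries that are out of order does not increase $\Psi$. ∎

### 3.2. Price Steps

For $\theta>0$, define
$$H(\theta)=\sum_e\Big(F_e\min\{1,c_e(1)/\theta\}+(1-F_e)\min\{1,c_e(0)/\theta\}\Big).$$
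This function is continuous, nonincreasing, and piecewise linear in $1/\theta$. It tends to zero as $\theta\to\infty$. A price step finds the largest $\theta$ with $H(\theta)=5L$ and updates with $\pi_e(\cdot)=\min\{1,c_e(\cdot)/\theta\}$.

**Lemma 5.** *If $H(R/L)\ge5L$, a price step decreases $\Psi$ by at least $L$.*

**Proof.** The step uses some $\theta\ge R/L$. By Lemma 2, $\sum_e\pi_e(y^*_e)\le R/\theta\le L$. Since
$$5L=H(\theta)=\sum_e\big((1-\varepsilon_e)\pi_e(y^*_e)+\varepsilon_e\pi_e(1-y^*_e)\big),$$
we have $\sum_e\varepsilon_e\pi_e(1-y^*_e)\ge4L$. By Lemma 4, the increase of $\Psi$ is at most $L-4L/2=-L$. ∎

### 3.3. Request Steps

It remains to treat the case
$$R>0,\qquad\|F-y^*\|>\rho/4,\qquad H(R/L)<5L.\tag{4}$$
A request step selects a pair $(j,j')$ and a request $u$ with $A(u)=j$. It updates with $\pi_e(1-b_e)=\eta$ for $e\in S_u$, and with all other penalties zero. We first show that many requests give a useful update, and then explain how to find one.

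The *margin* of a request is the integer
$$m_u=D_{A(u)}(u,y^*)-\min_{j'}D_{j'}(u,y^*).$$
We have $\sum_uw(u)m_u=R$. Classify the requests of positive margin by $j=A(u)$ and by the least index $j'$ attaining the minimum. Some class $Y$ satisfies
$$\sum_{u\in Y}w(u)m_u\ge R/k^2.\tag{5}$$
Fix this class and its pair $(j,j')$, so that $m_u=\ell_u(y^*)$ on $Y$. Put $\lambda=R/w(Y)$. Positive margins are at least one, so $\lambda\ge1$.

Call $u\in Y$ *good* if $m_u\ge\lambda/(4k^2)$ and its update decreases $\Psi$ by at least $\eta L/3$. The following lemma is the core of the argument.

**Lemma 6.** *Under (4), the sum of $w(u)m_u$ over the good requests is at least $R/(4k^2)$.*

**Proof.** Let $\delta_e=\varepsilon_e$ if $c_e(1-y^*_e)\le R/L$, and let $\delta_e=0$ otherwise. From $H(R/L)<5L$ we get
$$\sum_e(\varepsilon_e-\delta_e)\le5L,\qquad\sum_e\delta_ec_e(1-y^*_e)\le5R.$$
Therefore $\|\delta\|\ge\rho/4-5L\ge\rho/8$, and for this $\delta$ the right side of (1) is at most $6R$.

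For $u\in Y$, define
$$P_u=\sum_{e\in S_u,\ y^*_e=b_e}\varepsilon_e,\qquad M_u=\sum_{e\in S_u,\ y^*_e\ne b_e}\varepsilon_e,\qquad M'_u=\sum_{e\in S_u,\ y^*_e\ne b_e}\delta_e.$$
Then $M_u\le M'_u+5L$. By Property 1, $\ell_u(F)=m_u-2P_u+2M_u$. Since $A(u)=j$, we have $\ell_u(\bar F)\le0$, and (3) gives $\ell_u(F)\le L$. Hence
$$m_u\le2(P_u-M_u)+L.\tag{6}$$
We now apply Lemma 3 to two different perturbations.

*Moving the medians together.* Obtain $y=y'$ from $y^*$ by moving each entry with $y^*_e\ne b_e$ a distance $\delta_e$ toward $b_e$. Then $\ell_u(y)=m_u+2M'_u$ for every $u\in Y$. Lemma 3 yields
$$\sum_{u\in Y}w(u)M'_u\le3R.\tag{7}$$

*Moving one median at random.* Divide the cuts of each axis $i$ into two *rays*, given by $z<\sigma^*_i$ and $z\ge\sigma^*_i$. On each ray, write $\delta$ as the sum of two nonnegative vectors of equal norm. We choose them to be supported on an initial and a final segment of the ray that share at most one cut. Negate these vectors on the rays where $y^*=1$. This gives vectors $v_1,\dots,v_{4d}$. With independent uniform signs $\xi_h$, put
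$$y'=y^*+\tfrac12\sum_hv_h,\qquad y=y'+\tfrac12\sum_h\xi_hv_h.$$
For every choice of signs, both vectors satisfy the hypothesis of Lemma 3. For $u\in Y$,
$$D_j(u,y)-D_{j'}(u,y')=\ell_u(y')+\tfrac12\sum_h\xi_h\beta_h,\qquad\beta_h=\sum_e\big(1-2\chi(u-t^j)_e\big)v_{h,e}.$$
By Property 1, $\ell_u(y')\ge-P_u$.

Along a ray, $\chi(u-t^j)$ changes value at most once, so it is constant on one of the two segments. For that segment, $|\beta_h|$ is half the norm of $\delta$ on the ray. There are $2d$ rays, so the Cauchy–Schwarz inequality gives $\sum_h\beta_h^2\ge\|\delta\|^2/(8d)$.

Khintchine's inequality [17] states that $\mathbb E|\sum_h\xi_h\beta_h|\ge(\frac12\sum_h\beta_h^2)^{1/2}$. By symmetry,
$$\mathbb E\Big(\tfrac12\sum_h\xi_h\beta_h\Big)_+=\tfrac14\,\mathbb E\Big|\sum_h\xi_h\beta_h\Big|\ge\frac{\|\delta\|}{16\sqrt d}\ge2\Gamma.$$
Thus, if $P_u\le\Gamma$, the expected contribution of $u$ to the left side of (1) is at least $w(u)\Gamma$. It follows that
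$$\sum_{u\in Y,\ P_u\le\Gamma}w(u)\le6R/\Gamma.\tag{8}$$

*Discarding requests.* Remove from $Y$ the requests of the following three kinds:

1. those with $M'_u>12k^2m_u$;
2. those with both $P_u\le\Gamma$ and $m_u\le3L$;
3. those with $m_u<\lambda/(4k^2)$.

By (7), (8), and the definition of $\lambda$, respectively, each kind contributes at most $R/(4k^2)$ to (5). It suffices to show that every remaining request $u$ is good.

Write $\Delta_u=P_u-M_u$. Since $u$ is not of the first kind, (6) gives
$$M_u\le12k^2m_u+5L\le24k^2\Delta_u+(12k^2+5)L.\tag{9}$$
If $m_u>3L$, then $\Delta_u>L$ by (6). Otherwise $P_u>\Gamma=72k^2L$. In that case (9) gives $(24k^2+1)\Delta_u>(60k^2-5)L$, and again $\Delta_u>L$. Substituting $L<\Delta_u$ in (9), we get $M_u\le40k^2\Delta_u$. By Lemma 4, the update for $u$ decreases $\Psi$ by at least
$$\frac{\eta}{1+\eta}P_u-\eta M_u=\frac{\eta}{1+\eta}(\Delta_u-\eta M_u)\ge\frac{\eta\Delta_u}{2(1+\eta)}\ge\frac{\eta L}{3}.\qquad∎$$

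We would like to sample $u$ with probability proportional to $w(u)m_u$, but the margins are unknown. Property 1 lets us use the margins at a corner of the box $\{\sigma:g_i(\sigma_i)\le R\text{ for all }i\}$ instead. This corner must be guessed to a precision that depends on $\lambda$.

To avoid paying for the same precision repeatedly, a run keeps a number $\mu\ge1$ and sets $C_1,\dots,C_d$ of at most two *markers* each. Their invariant is
$$\sigma^*_i\text{ is within distance }\mu\text{ of }C_i,\quad\text{for every }i.\tag{10}$$
Initially $\mu=N$ and $C_i=\{1\}$. These data are carried over from phase to phase. The complete request step is as follows.

1. Choose $(j,j')$ uniformly. Choose an integer $s\ge0$ with probability $2^{-s-1}$. Put $\mu'=2^{-s}\mu$ and $\gamma=\mu'/(128k^2d)$. Abandon the run if $\mu'<1$.
2. Let $Z_i$ consist of one minimizer of $g_i$ on $[N]$, together with all multiples of $\lceil\gamma\rceil$ in $[N]$ within distance $2\mu$ of $C_i$. Choose a *level* uniformly from the values $g_i(z)$, where $1\le i\le d$ and $z\in Z_i$.
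3. Let $z_i^-$ and $z_i^+$ be the least and greatest $z\in Z_i$ for which $g_i(z)$ is at most the level. Put $\tau_i=z_i^+$ if $t^j_i\ge t^{j'}_i$, and $\tau_i=z_i^-$ otherwise.
4. Among the requests with $A(u)=j$, draw $u$ with probability proportional to $w(u)\,\ell_u(\chi(\tau))_+$. Perform the update for $u$.
5. If $s\ge1$, replace $\mu$ by $\mu'$ and each $C_i$ by $\{z_i^-,z_i^+\}$.

**Lemma 7.** *Assume (4) and (10). There is an $s\ge0$ with $2^{-s}\mu\ge1$ such that, with probability $\Omega(4^{-s}d^{-3})$, a request step chooses this $s$, preserves (10), and decreases $\Psi$ by at least $\eta L/3$.*

**Proof.** Take the pair $(j,j')$ of (5), and the least $s$ with $\mu'\le8\lambda$. If $s\ge1$, then $\mu'>4\lambda\ge4$.

Walk from $\sigma^*_i$ toward the chosen minimizer of $g_i$. By (10), we meet an element of $Z_i$ within distance $\gamma$. By convexity, its $g_i$-value is at most $g_i(\sigma^*_i)\le R$. So we may take as the level the largest candidate value that does not exceed $R$. We then have
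$$z_i^-\le\sigma^*_i+\gamma,\qquad z_i^+\ge\sigma^*_i-\gamma,\qquad g_i(z_i^\pm)\le R.\tag{11}$$
Since $|Z_i|=O(2^sd)$, this pair, this $s$, and this level are chosen with probability $\Omega(4^{-s}d^{-2})$.

By Property 1 and (11), every good request satisfies
$$\ell_u(\chi(\tau))\ge m_u-2d\gamma\ge m_u-\frac{\lambda}{8k^2}\ge\frac{m_u}2.$$
By Lemma 6, the good requests therefore have total sampling weight at least $R/(8k^2)$. Now apply Lemma 3 with $y=y'=\chi(\tau)$ and $\delta_e=|y_e-y^*_e|$. It bounds the sampling weight of all requests by $R+\sum_ig_i(\tau_i)\le(d+1)R$. Hence a good request is drawn with probability $\Omega(1/d)$.

Finally, suppose that $s\ge1$ and that (10) fails on axis $i$ after the step. By (11), $z_i^-<\sigma^*_i-\mu'$ and $z_i^+>\sigma^*_i+\mu'$. Convexity gives an integer $h>\mu'>4\lambda$ with $g_i(\sigma^*_i\pm h)\le R$.

Apply Lemma 3 with $y'=y^*$ and $y=\chi(\sigma^*\pm h\mathbf e_i)$, where $\mathbf e_i$ is the unit vector. For either sign, the right side of (1) is at most $2R$. For each $u\in Y$, one of the two signs increases $D_j(u,\cdot)$ by exactly $h$. Adding the two inequalities gives $h\,w(Y)\le4R$. This means $h\le4\lambda$, a contradiction. ∎

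### 3.4. The Running Time

Let $Q$ bound the time for one step. We determine $Q$ in Section 5.

**Lemma 8.** *Apart from preprocessing, an optimal $k$-median of $[N]^d$ can be found with probability at least $1-1/V$ in time*
$$(2N)^{(k-1)d}\,(dN)^{O(\sqrt d\log^2d)}\,Q.$$

**Proof.** Consider a run with the right shape, up to the first assignment of regret zero. Define the right outcome of a step as follows.

- If $\|F-y^*\|\le\rho/4$, it is a closing step.
- Otherwise, if $H(R/L)\ge5L$, it is a price step.
- Otherwise, it is a request step with the outcome described in Lemma 7.

Suppose all outcomes are right. Every step other than a closing step decreases $\Psi$ by $\Omega(\rho/\sqrt d)$. By (2), a phase has $O(\sqrt d\log d)$ steps. There are $O(\log(dN))$ phases. So regret zero is reached within
$$n_0=O\big(\sqrt d\,\log d\,\log(dN)\big)$$
steps. We stop every run after $n_0$ steps.

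For some constant $c\in(0,1)$, a right outcome that changes $\mu$ to $\mu'$ has conditional probability at least $c\,d^{-3}(\mu'/\mu)^2$. The ratios telescope, and $1\le\mu\le N$ throughout. By backward induction on the steps, the run records an optimal solution with probability at least
$$N^{-2}(c\,d^{-3})^{n_0}=(dN)^{-O(\sqrt d\log^2d)}.$$

For each shape, perform a number of independent runs equal to $\ln V$ times the reciprocal of this bound. Return the recorded solution with the least $val(A)$. By Lemma 2, every recorded value, for any shape, is at least the true cost of its solution. So the answer is optimal whenever some run records OPT. ∎

By Lemma 13 below, $Q=d^{O(d)}N^{O(1)}$ after $d^{O(d)}N^{d+k}$ preprocessing time. This gives our main result.

**Theorem 1.** *Let $k\ge2$ be fixed. For arbitrary nonnegative weights on the uniform mesh $[N]^d$, a randomized algorithm finds an optimal $k$-median with probability at least $1-1/V$ in worst-case time*
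$$d^{O(d)}\,N^{(k-1)d+O(\sqrt d\log^2d)}.$$

For integer weights, the bit lengths grow by a factor $(dN)^{O(1)}$ per step, and $F$ is reset in every phase. Hence the same bound holds for bit operations, up to a factor polynomial in the length of the weights.

## 4. LOWER BOUNDS FOR UNIFORM AND NONUNIFORM MESHES

We use one construction in two settings. In the *uniform setting*, $k-1$ medians encode a truth assignment and the last one stays fixed. In the *nonuniform setting*, the last median also encodes variables, by moving on a much finer scale than the others.

Let $G,T,n$ be positive integers. Take $m=G(T+1)$ coordinates, divided into $G$ *groups* of size $T+1$. Put $n_k=0$ in the uniform setting and $n_k=n$ in the nonuniform setting. Let
$$\Lambda=4mn_k+2,\qquad\Lambda_k=2,\qquad n_j=n\ \text{ and }\ \Lambda_j=\Lambda\quad(j<k).$$
A *configuration* consists of integer vectors $a^j\in[-n_j,n_j]^m$. It places median $j$ at
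$$x^j=o_j\mathbf 1+\Lambda_ja^j,\qquad o_j=3j\Lambda n.$$
Let $B_j$ be the box spanned by the possible positions of $x^j$. On every axis, the ranges of $B_1,\dots,B_k$ are positive, disjoint, and in increasing order. We call $a^j$ *balanced* if its entries sum to zero on every group. A configuration is balanced if all its vectors are.

A *handicapped request* has a nonnegative integer weight, a location $u$, and handicaps $h_1,\dots,h_k\in\mathbb Z\cup\{\infty\}$, not all infinite. Each coordinate of $u$ must be zero or a possible coordinate of some $x^j$. Its cost per unit weight is $\min_j(h_j+\|u-x^j\|)$.

**Lemma 9.** *Minimizing the cost of handicapped requests over all configurations reduces in polynomial time to a $k$-median problem in dimension $m+k$. Let the integer $\Delta$ bound both $m(o_k+\Lambda n)$ and the absolute values of the finite handicaps. The mesh can be taken to be uniform with side $O(\Delta)$. It can also be taken to be nonuniform with side $O(n+\nu)$, where $\nu$ is the number of distinct handicaps.*

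**Proof.** Replace infinite handicaps by $3\Delta$. This does not change any cost. Give each request $k$ further coordinates $\zeta_j=(3\Delta-h_j)/2\in[0,2\Delta]$, and let $M=(k+2)\Delta$. The distance from $(u,\zeta)$ to $(x^j,M\mathbf e_j)$ is
$$\|u-x^j\|+h_j+\big(\|\zeta\|+M-3\Delta\big).$$
The last term depends neither on $j$ nor on the configuration.

For each $j$, add two *anchors* at opposite corners of $B_j\times\{M\mathbf e_j\}$. Placing a median in each of these boxes gives an unweighted anchor cost of at most $k\Delta$. Anchors of different boxes are more than $2k\Delta$ apart. So in a solution of least anchor cost, no median serves anchors of two boxes, and each pair of anchors is served by exactly one median. The cost of a pair is smallest precisely when its median lies in the box.

All coordinates are multiples of $1/2$, and we use either the uniform mesh with spacing $1/2$ or the mesh generated by the coordinates that occur. Give the anchors a common weight so large that every optimal solution minimizes the anchor cost. By Lemma 1, some optimal solution uses only coordinates of requests. Such a solution is a configuration. The bounds on the side follow directly. ∎

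Below, "constant" means a number that does not depend on the configuration and is computed along with the requests.

**Lemma 10.** *Let $n_j=n$. There are $O(2^mmn)$ handicapped requests whose total cost is a constant plus*
$$\Lambda_j2^{G-1}\sum_{\text{groups }g}\Big(\sum_{i\in g}a^j_i\Big)^2.\tag{12}$$
*For $j<k$ this holds in every configuration. For $j=k$ it holds whenever $a^1$ is balanced.*

**Proof.** Call median $k$ the *rival* if $j<k$, and median $1$ the rival if $j=k$. The distance from $u\in B_j$ to the rival is a function of $u$ plus a term $\Sigma$. Here $\Sigma=2\sum_ia^k_i$ if $j<k$, and $\Sigma=0$ if $j=k$ and $a^1$ is balanced. In both cases $|\Sigma|<\Lambda_j/2$.

Let $S$ be the set of vectors in $\{-1,1\}^m$ that are nonconstant on at least one group. For $s\in S$, the corner $o_j\mathbf 1+\Lambda_jns$ is at distance $\Lambda_j(mn-\langle s,a^j\rangle)$ from $x^j$. For every $\theta\in\mathbb Z+\frac12$ with $|\theta|<mn$, place a unit request at this corner. Choose its handicaps so that only $j$ and the rival can serve it, at cost
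$$\min\{\Lambda_j(\theta-\langle s,a^j\rangle),\ \Sigma\}.$$
The first term is the smaller one iff $\theta<\langle s,a^j\rangle$. Summing over $\theta$ gives
$$-\tfrac12\Lambda_j\big(\langle s,a^j\rangle+mn\big)^2+\big(mn-\langle s,a^j\rangle\big)\Sigma.$$
Since $S=-S$, the sum over $s\in S$ is a constant plus
$$-\tfrac12\Lambda_j\sum_{s\in S}\langle s,a^j\rangle^2+|S|\,mn\,\Sigma.$$
If $j<k$, cancel the last term by a request of weight $|S|mn$ at the top corner of $B_k$ that only median $k$ can serve.

Finally, for each integer $z\in[-n,n]$, place a request of weight $2^{m-1}$ at $(o_j+\Lambda_jz)\mathbf 1$ that only median $j$ can serve. For integers $|a|\le n$ we have $\sum_z|a-z|=a^2+n(n+1)$. So these requests cost a constant plus
$$2^{m-1}\Lambda_j\sum_i(a^j_i)^2=\tfrac12\Lambda_j\sum_{s\in\{-1,1\}^m}\langle s,a^j\rangle^2.$$
Only the $2^G$ vectors outside $S$ survive in the total, and their contribution is (12). ∎

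A *constraint* consists of pairwise disjoint nonempty sets of groups $I_1,\dots,I_k$, together with a Boolean predicate of the restrictions $a^1|_{I_1},\dots,a^k|_{I_k}$. Let $X_j$ be the set of balanced values of $a^j|_{I_j}$.

**Lemma 11.** *Given the table of a constraint, we can construct handicapped requests whose cost on balanced configurations is a constant if the constraint holds, and a larger constant otherwise. The time is polynomial in $m\prod_j|X_j|$. Only $O(1)$ distinct handicaps are used, and the finite ones are $O(m\Lambda n)$ in absolute value.*

**Proof.** We consider balanced configurations only. Let $\alpha=(\alpha_1,\dots,\alpha_k)\in\prod_jX_j$. Let $u(\alpha)$ equal $o_j\mathbf 1+\Lambda_j\alpha_j$ on $I_j$ for each $j$, and zero elsewhere. On a group outside $I_j$, the point $u(\alpha)$ lies entirely below or entirely above $x^j$, and the group sums of both points are fixed. Therefore
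$$\|u(\alpha)-x^j\|=\mathrm{const}_j+\Lambda_j\big\|\alpha_j-a^j|_{I_j}\big\|,$$
where $\mathrm{const}_j$ does not depend on $\alpha$.

Put $f=2\|\alpha_k-a^k|_{I_k}\|$. This is an even integer between $0$ and $\Lambda-2$. Write $\alpha'=(\alpha_1,\dots,\alpha_{k-1})$. Let $\phi_{\alpha'}=1$ if $a^j|_{I_j}=\alpha_j$ for some $j<k$, and let $\phi_{\alpha'}=0$ otherwise. For $\theta\in\{-2,0,2\}$, suitable handicaps give a request at $u(\alpha)$ with cost
$$\psi_{\alpha,\theta}=\min\Big\{\theta+\Lambda\min_{j<k}\big\|\alpha_j-a^j|_{I_j}\big\|,\ f\Big\}=f-\phi_{\alpha'}\,(f-\theta)_+.$$
We also use the point that agrees with $u(\alpha)$ on $I_k$ and is zero elsewhere. Its distance to $x^1$ is constant, so it supports a request with cost $\min\{2,f\}=2-2\cdot\mathbf 1[f=0]$.

Let $\mathcal C$ be the set of functions that are, up to a constant, nonnegative rational combinations of these costs. The sum of $\min\{2,f\}$ over all $\alpha_k$ is constant. So the negative of each such cost is in $\mathcal C$, and $\mathcal C$ contains every rational-valued function of $a^k|_{I_k}$.

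Next, $\sum_{\alpha'}\phi_{\alpha'}$ is constant, so $\sum_{\alpha'}\psi_{\alpha,\theta}$ depends only on $a^k|_{I_k}$. It follows that $-\psi_{\alpha,\theta}\in\mathcal C$ as well. Hence $\mathcal C$ is a rational vector space. It contains
$$2\psi_{\alpha,0}-\psi_{\alpha,-2}-\psi_{\alpha,2}=2\,\phi_{\alpha'}\,\mathbf 1[f=0].$$

The matrix of values of the functions $\phi_{\alpha'}$ is
$$\bigotimes_{j<k}J_j-\bigotimes_{j<k}(J_j-\mathrm{Id}),$$
where $J_j$ is the all-ones matrix of order $|X_j|\ge2$. Its eigenvalue on the all-ones vector is $\prod_{j<k}|X_j|-\prod_{j<k}(|X_j|-1)>0$. Every other eigenvalue is, up to sign, a product of some of the numbers $|X_j|-1$. So the matrix is nonsingular, and $\mathcal C$ contains every rational-valued function of the $k$ restrictions.

In particular, $\mathcal C$ contains the indicator that the constraint fails. Linear programming finds the coefficients in polynomial time, and we clear their denominators. ∎

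A constraint cannot read two medians in the same group, but a clause may need to do so. We resolve this with a small amount of redundancy. Let $p\ge2q$ be a prime. Call a line of $\mathbb F_p^3$ *admissible* if its direction is $(1,s,s^2)$ for some $0\le s<2q$. There are $2qp^2$ admissible lines.

**Lemma 12.** *For any list of at most $q$ points $z_1,z_2,\dots$ of $\mathbb F_p^3$, with repetitions allowed, there are distinct admissible lines $l_h\ni z_h$ such that the sets $l_h\setminus\{z_h\}$ are pairwise disjoint.*

**Proof.** Choose the lines in order. An earlier line through $z_h$ excludes one direction. An earlier line that misses $z_h$ excludes only directions in the plane that it spans with $z_h$. Any three admissible directions are linearly independent, so at most two lie in this plane. In total, fewer than $2q$ directions are excluded. ∎

**Theorem 2.** *Fix $k\ge2$ and $0<\epsilon<1$. Let $K=k-1$ for uniform meshes and $K=k$ for nonuniform meshes. Suppose that, for one of these two classes and all sufficiently large $d$, an algorithm solves the $k$-median problem with integer data in time*
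$$2^{d^{O(1)}}\cdot(\text{input length})^{O(1)}\cdot V^{K-\epsilon}.$$
*Then, for every constant $c$, satisfiability of CNF formulas with $v$ variables and at most $v^c$ clauses of arbitrary width can be decided in time $2^{(1-\epsilon/K+o(1))v}$. The same implication holds for bounded-error randomized algorithms.*

**Proof.** Let $q=\lceil\log_2^2v\rceil$. We first reduce the width as in [16]. While some clause has more than $q$ literals, branch into two cases: either shorten the clause to its first $q$ literals, or set these literals to false. A path of the branching tree has at most $v^c$ branchings of the first kind and $v/q$ of the second. So there are at most $(v^c+v+1)^{v/q}=2^{o(v)}$ leaves. It suffices to treat one formula of width at most $q$.

*The encoding.* Choose a prime $p\in[q^2,2q^2]$ and put $T=q$. Take one group for each point of $\mathbb F_p^3$, one for each admissible line, and one spare group for each median. The dimension in Lemma 9 is then
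$$d=(p^3+2qp^2+k)(T+1)+k=(1+o(1))\,p^3T=(\log v)^{O(1)}.$$
Let $b=\lceil v/(Kp^3)\rceil$ and $n=T\,2^{\lceil b/T\rceil}$. A group of a median $j\le K$ has at least $(n/T)^T\ge2^b$ balanced values. Fix a map from these values onto $\{0,1\}^b$, so that the group stores a string of $b$ bits. Identify the variables with distinct bit positions in the point groups of the medians $1,\dots,K$.

For each $j\le K$ and each admissible line, impose a parity constraint. It requires that the string of median $j$ in the group of the line be the exclusive or of its strings at the $p$ points of the line.

A clause depends on at most $q$ pairs consisting of a median and a point. Apply Lemma 12 to their points. Given the parity constraints, the string of such a pair can be recovered from the same median's strings in the group of its line and at the other $p-1$ points of that line. These sets of groups are pairwise disjoint, so the clause can be expressed as a constraint. In every constraint, we add the spare group of median $j$ to $I_j$ to make it nonempty.

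We now have $v^{O(1)}$ constraints, each reading at most $qp+k$ groups. Some balanced configuration satisfies all of them iff the formula is satisfiable.

*The requests.* We use three families:

1. the requests of Lemma 10 for all $j<k$;
2. the requests of Lemma 10 for $j=k$, in the nonuniform setting only;
3. the requests of Lemma 11 for all constraints.

All costs are integers. Multiply the weights of the second family by a number exceeding the range of the cost of the third. Then multiply the weights of the first family by a number exceeding the range of the other two together. Every optimal configuration is now balanced. The optimal cost equals a known constant iff the formula is satisfiable. Apply Lemma 9, and double all coordinates to make them integers.

*The size.* We have $\log_2n=(1+o(1))\,v/(Kd)$. The table of a constraint has at most $(2n+1)^{(T+1)(qp+k)}$ entries. This is $2^{o(v)}$, because $(T+1)(qp+k)=o(d)$. Hence the construction time and the input length are $2^{o(v)}$, and so is $2^{d^{O(1)}}$.

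In the uniform setting, $\Lambda=2$ and we can take $\Delta=O(mn)$. In the nonuniform setting, each handicap in Lemma 10 is determined by $j$ and either $\theta$ or $\sum_is_i$. So there are $O(mn)+v^{O(1)}$ distinct handicaps altogether. In both settings $N\le n\,v^{O(1)}$, and therefore $V\le2^{(1+o(1))v/K}$.

The assumed algorithm thus takes $2^{(1-\epsilon/K+o(1))v}$ time on each of the $2^{o(v)}$ formulas. If it is randomized, we repeat each call $O(v)$ times. ∎

Theorem 1 attains the exponent $k-1$ in this model as $d\to\infty$, and enumeration attains the exponent $k$ on every mesh. So, unless CNF satisfiability has such faster algorithms, both exponents are optimal.

## 5. RANGE QUERIES ON MESHES

There may be $V$ requests, so scanning them in every step would cancel the saving in Theorem 1. We avoid this with precomputed tables, extending the table lookup for planar meshes in [7]. This is the reason for rounding $F$ to $\bar F$ before defining the assignment.

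**Lemma 13.** *After $d^{O(d)}N^{d+k}$ preprocessing time, each step of Section 3 can be performed in $d^{O(d)}N^{O(1)}$ time. The preprocessing is shared by all shapes and runs.*

**Proof.** There are $d^{O(d)}$ integer $k\times d$ matrices $U$ with entries in $[-2B,2B]$. For each of them, place the weight $w(u)$ at the point $(u,Uu)\in\mathbb Z^{d+k}$ and compute all prefix sums. The table has $N^d\cdot O(BdN)^k$ entries. Given a box of the mesh and an interval for each row of $Uu$, inclusion–exclusion returns the total weight of the matching requests with $2^{d+k}$ lookups.

The function $u\mapsto B\cdot D_j(u,\bar F)$ is a sum of functions of single coordinates. When $u_i$ increases from $z$ to $z+1$, it changes by
$$B\big(1-2\bar F_{(i,\,z-t^j_i)}\big).$$
This is an integer in $[-B,B]$. Since $\bar F$ is monotone, it changes value at most $B$ times along the axis. Likewise, $u\mapsto\ell_u(\chi(\tau))$ has slopes in $\{0,\pm2\}$ and at most two breakpoints on each axis.

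So the mesh splits into at most $(kB+3)^d=d^{O(d)}$ boxes on which all these functions are affine. On such a box, the condition $A(u)=j$ consists of $k-1$ linear inequalities with integer coefficients in $[-2B,2B]$. Prescribing the value of $\ell_u(\chi(\tau))$ adds one more row. Hence, in $d^{O(d)}$ time, we can find the weight of the requests in any given box that have $A(u)=j$ and, if desired, a given value of $\ell_u(\chi(\tau))$.

With $kdN$ such queries we obtain the weight of each class of $A$ on each hyperplane $u_i=z$. These numbers determine the one-medians, $val(A)$, the prices, and the functions $g_i$ and $H$.

To draw a request, first draw the value of $\ell_u(\chi(\tau))$ from $\{1,\dots,2dN\}$, with probability proportional to the value times the weight attaining it. Then draw the coordinates of $u$ one at a time from their conditional distributions. This takes $O(dN)$ queries. All remaining work in the step is polynomial in $dN$. ∎

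Together with Lemma 8, this completes the proof of Theorem 1.
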